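# The memory needed to accelerate value iteration by monotone Anderson mixing

Claude

*Autonomous unpublished manuscript*

**Abstract** Anderson accelerated value iteration (A2VI) converges globally and monotonically when its weights are restricted to extrapolation and a rejection step is added. In this paper, we ask how many past values this scheme must mix in order to be faster than value iteration, and we give the exact answer for every finite transition kernel. Let $d$ be the largest period of a deterministic stationary policy and let $H=1/(1-\gamma)$. With memory $k\le d$, there are rewards and an initial value for which no choice of weights saves more than $2k$ iterations. With memory $k>d$, an explicit choice of weights is never rejected and reaches any accuracy polynomial in $1/H$ in $O(\log^2H)$ iterations, with a constant that depends on the kernel and on $k$. No assumption is made on the chain structure or on uniqueness of the optimal policy. In the worst case over $n$ states, the required memory is exactly $g(n)+1$, where $g(n)=e^{(1+o(1))\sqrt{n\ln n}}$ is Landau's function.

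**Keywords** Markov decision process, value iteration, Anderson acceleration, rejection step, Landau's function

## 1 Introduction

Value iteration (VI) and policy iteration (PI) are the basic methods for discounted Markov decision processes (MDPs) [1]. A step of VI is cheap, but the number of steps grows in proportion to the horizon $H=1/(1-\gamma)$. Anderson mixing [2] tries to reduce this number by combining the last $k$ values.

Li [3] introduced A2VI, which applies the Bellman operator to such a combination. To obtain a global guarantee, Li restricted the weights to an extrapolation cone and rejected every combination whose Bellman residual has a negative entry. The iterates then increase to the optimal value, and each of them is a valid lower bound. However, the proved rate is $\gamma$ for every $k$, which is also the rate of VI. This leaves open how much memory the safeguarded scheme needs before it can accelerate at all.

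One might expect $k=n+1$ to suffice for $n$ states, since unconstrained mixing with this memory solves a linear problem exactly. The known sharp thresholds for linear problems are also at most linear in $n$ [4].

In this paper, we show that the two safeguards together lead to a different threshold. It is set by the largest period $d(P)$ of a policy, which can be superpolynomial in $n$. For $k\le d(P)$, we prove a lower bound that holds for all weights, even those chosen with full knowledge of the MDP (Theorem 1). For $k>d(P)$, we choose the weights by a ratio test and prove a global bound of $O(\log^2H)$ iterations for the control problem (Theorem 2). Thus one more stored value lowers the worst-case iteration count from $\Theta(H\log H)$ to $O(\log^2H)$.

## 2 Preliminaries

We consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with $n$ states, rewards in $[0,1]$, and $H\ge2$. The row vector $P_{sa}$ is the distribution of the next state. Policies are deterministic and stationary unless stated otherwise. Inequalities between vectors hold entrywise, and $\|\cdot\|$ is the maximum norm. We write

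$$\Gamma_\pi(v)=r_\pi+\gamma P_\pi v,\qquad \Gamma(v)=\max_\pi\Gamma_\pi(v),\qquad B(v)=\Gamma(v)-v,\qquad V_B=\{v\mid B(v)\ge0\}.$$

The operator $\Gamma$ is a monotone $\gamma$-contraction with fixed point $v^*\le H\mathbf 1$. If $v\in V_B$, then $\Gamma(v)\in V_B$ and $v\le v^*$. We denote the orbit of VI by $x_t=\Gamma^t(v^{(0)})$.

### 2.1 Monotone Anderson mixing

A2VI with the extrapolation constraint and the rejection step [3, Algorithm 3] starts from $v^{(0)}\in V_B$ and can be written as

$$\tilde v^{(t)}=v^{(t)}+\sum_{i=1}^{k-1}\beta^{(t)}_i\big(v^{(t)}-v^{(t-i)}\big),\qquad
v^{(t+1)}=\begin{cases}\Gamma(\tilde v^{(t)}),&\tilde v^{(t)}\in V_B,\\ \Gamma(v^{(t)}),&\text{otherwise.}\end{cases}\tag{1}$$

Here $\beta_i^{(t)}\ge0$, and $\beta_i^{(t)}=0$ for $i>t$. We call any sequence of this form a *monotone run with memory $k$*. By induction, every monotone run satisfies $v^{(t)}\in V_B$ and $\Gamma(v^{(t)})\le v^{(t+1)}\le v^*$. Hence, as in [3, Theorem 3],

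$$\|v^*-v^{(t)}\|\le\gamma^t\|v^*-v^{(0)}\|.\tag{2}$$

In [3], the weights minimize a norm of the *mixed residual* $B(v^{(t)})+\sum_i\beta_i\big(B(v^{(t)})-B(v^{(t-i)})\big)$.

### 2.2 Periods

The period $d(\pi)$ of a policy is the least common multiple of the periods of the recurrent classes of $P_\pi$. We define

$$d(P)=\max_\pi d(\pi).$$

Landau's function $g(n)$ is the largest least common multiple of positive integers whose sum is at most $n$. It satisfies $\ln g(n)\sim\sqrt{n\ln n}$ [5]. Recurrent classes are disjoint, so $d(P)\le g(n)$. A permutation of maximal order attains this bound.

## 3 Anderson mixing with a ratio test

We first explain why the weights have to be chosen differently from [3]. Minimizing a norm tends to produce a residual with entries of both signs, and the rejection step then discards the combination.

**Proposition 1.** There is an MDP with two states and one action on which every proposal is rejected, for every $\gamma$ and $k\ge2$, if the weights minimize the $L_p$-norm of the mixed residual with $1<p\le\infty$.

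*Proof.* Let state 1 be absorbing with reward $1/2$. Let state 2 have reward $1$ and move to state 1 with probability $1/2$. Start from $v^{(0)}=0$, so that $B(x_t)=\frac12\gamma^t(1,\,1+2^{-t})$.

Suppose that the run equals VI up to time $t\ge1$. Since $B$ is affine, the mixed residual is $B(\tilde v^{(t)})$. It cannot vanish, because that would require

$$\sum_i\beta_i(\gamma^{-i}-1)=1=\sum_i\beta_i\big((2/\gamma)^i-1\big).$$

Both entries of $B(x_t)-B(x_{t-1})$ are negative. If the mixed residual were nonnegative, a small increase of $\beta_1$ would therefore reduce its norm. So the minimizer is rejected. ∎

### 3.1 The algorithm

Algorithm 1 uses a single lag $\ell<k$ and alternates long extrapolations with blocks of VI steps. The lag is chosen once, by examining the discounted second differences

$$w^\ell_t=x_{t+\ell}-x_t-\gamma^\ell(x_t-x_{t-\ell}),\qquad t\ge\ell.\tag{3}$$

**Algorithm 1** A2VI with a ratio test

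1. **Input:** $v^{(0)}$, memory $k\ge2$, block length $K\ge2k$, accuracy $\varepsilon$. Set $T=\lceil H\ln(2H/\varepsilon)\rceil$.
2. Perform $K$ steps of VI.
3. Choose $\ell\in\{1,\dots,k-1\}$ to maximize $\min_s w^\ell_{K-\ell}(s)$. Set $\lambda=\gamma^\ell$.
4. **For** $t=K,\ K+K\ell,\ K+2K\ell,\dots$:
   - Find the largest $j\in\{0,\dots,T\}$ for which $\beta=\lambda+\lambda^2+\dots+\lambda^j$ satisfies
   $$B(v^{(t)})+\beta\big(B(v^{(t)})-B(v^{(t-\ell)})\big)\ge0.\tag{4}$$
   - Set $\tilde v^{(t)}=v^{(t)}+\beta(v^{(t)}-v^{(t-\ell)})$ and $v^{(t+1)}=\Gamma(\tilde v^{(t)})$.
   - Perform $K\ell-1$ steps of VI.

Condition (4) bounds $\beta$ by the smallest of at most $n$ ratios, so no search is needed. Line 3 reads the last $2k-1$ iterates, but only points among the last $k$ are ever mixed.

### 3.2 Comparison with VI and PI

Let $\pi$ be greedy at $v^{(t)}$. Since $\Gamma_\pi$ is affine and $\Gamma_\pi\le\Gamma$, condition (4) gives

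$$\Gamma_\pi(\tilde v^{(t)})-\tilde v^{(t)}\ge(1+\beta)B(v^{(t)})-\beta B(v^{(t-\ell)})\ge0.$$

Hence $\tilde v^{(t)}\in V_B$, so Algorithm 1 generates a monotone run in which nothing is rejected. The same inequality shows that $\Gamma(v^{(t)})\le v^{(t+1)}\le v^\pi$, where $v^\pi$ is the value of $\pi$. Each step thus lies between a VI step and a PI step.

## 4 Theoretical analysis

We begin with the lower bound. We then show that the orbit of VI soon becomes almost convex along some lag of length at most $d(P)$, and use this property to analyze Algorithm 1.

### 4.1 Memory at most the period

**Theorem 1.** For every $P$ and $\gamma$, there are rewards in $\{0,1\}$ and an initial value $v^{(0)}\ge0$ with $B(v^{(0)})\ge\frac1{2nH}\mathbf 1$ such that every monotone run with memory $k\le d(P)$ satisfies

$$\|v^*-v^{(t)}\|\ge\gamma^{t+2k}\|v^*-v^{(0)}\|\ge\frac{\gamma^{t+2k}}{2n},\qquad t=0,1,\dots.$$

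*Proof.* Choose $\pi$ with $d(\pi)=d(P)$. Give reward $1$ to its actions and reward $0$ to all others, so that $v^*=H\mathbf 1$. Mark one cyclic class in each recurrent class of $P_\pi$. Let $f$ equal $1$ on the marked states and $\kappa=1/(2n)$ elsewhere, and set

$$v^{(0)}=v^*-H^{-1}(I-\gamma P_\pi)^{-1}f.$$

Then $\kappa\mathbf 1\le v^*-v^{(0)}\le\mathbf 1$. All iterates and all accepted combinations lie between $v^*-\mathbf 1$ and $v^*$, where $\Gamma=\Gamma_\pi$. In particular, $B(v^{(0)})=f/H$.

Replace the weights of rejected steps by zero, and omit their time index. Both $\rho_t=HB(v^{(t)})$ and $e_t=v^*-v^{(t)}$ satisfy the recursion

$$z_{t+1}=\gamma P_\pi\Big(z_t+\sum_i\beta_i(z_t-z_{t-i})\Big).$$

Define scalars by $y_0=1$ and $y_{t+1}=\gamma\big(y_t+\sum_i\beta_i(y_t-y_{t-i})\big)$. As long as $y_0,\dots,y_t$ are positive, put $\hat z_t=z_t/y_t$. The recursion becomes

$$z_{t+1}=P_\pi\Big(y_{t+1}\hat z_t+\gamma\sum_i\beta_iy_{t-i}(\hat z_t-\hat z_{t-i})\Big).\tag{5}$$

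On a recurrent class $R$ of period $d_R$, the vectors $\rho_t$ and $e_t$ are constant on each cyclic class. We regard them as vectors indexed by $\mathbb Z/d_R$, numbered so that the marked class is $0$ and $(P_\pi z)(j+1)=z(j)$. The $d_R$ entries of $\rho_t$ are nonnegative, and their sum is $y_t(1+(d_R-1)\kappa)$.

We claim that $y_t>0$ and that $a_t^R=\hat\rho_t(t\bmod d_R)$ is nondecreasing, starting from $a^R_0=1$. Suppose this holds up to time $t$. At each of these times, every other entry of $\hat\rho$ on $R$ is at most $(d_R-1)\kappa\le1/2$. Therefore

$$(\hat\rho_t-\hat\rho_{t-i})(t\bmod d_R)\ge\begin{cases}0,&d_R\mid i,\\ 1/2,&d_R\nmid i.\end{cases}\tag{6}$$

Since $1\le i<d(\pi)$, the second case occurs for at least one $R$. If $y_{t+1}\le0$, then $y_{t+1}=0$, the vector $\rho_{t+1}$ vanishes on every recurrent class, and some $\beta_i$ is positive. This contradicts (5) and (6). Thus $y_{t+1}>0$, and (5) and (6) give $a^R_{t+1}\ge a^R_t$. The claim follows.

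Put $\omega_{t,i}=\gamma\beta_iy_{t-i}/y_{t+1}$ and $\omega_t=\sum_i\omega_{t,i}$. By (5) and (6), we have $\sum_R(a^R_{t+1}-a^R_t)\ge\omega_t/2$. On the other hand, $\sum_R(a_t^R-1)\le n\kappa=1/2$ at all times. Hence the total amount of extrapolation is bounded:

$$\sum_{t\ge0}\omega_t\le1.\tag{7}$$

By induction, $y_{t+1}\le\gamma y_t$, so $y_{t-i}\le\gamma^{t-k}$ for $i<k$. Let $F_t=\ln(\gamma^{t-k}/y_t)$. Then $1-y_t/y_{t-i}\le\ln(y_{t-i}/y_t)\le F_t$, and

$$F_{t+1}-F_t=\ln\Big(1+\sum_i\omega_{t,i}\Big(1-\frac{y_t}{y_{t-i}}\Big)\Big)\le\omega_tF_t.$$

By (7), $F_t\le3F_0=3k\ln(1/\gamma)$. This means that $y_t\ge\gamma^{t+2k}$.

Finally, apply (5) to $e_t$ at a recurrent state where $\hat e_t$ is largest. By induction, the maximum of $\hat e_t$ over the recurrent states is nondecreasing. At $t=0$ this maximum is $\|e_0\|$, because the nonnegative vector $e_0-\kappa\mathbf 1$ equals $\gamma P_\pi(e_0-\kappa\mathbf 1)$ at the transient states. Thus $\|e_t\|\ge y_t\|e_0\|$. ∎

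### 4.2 Eventual convexity of value iteration

In the rest of Section 4, we assume that $k>d(P)$ and $0\le v^{(0)}\le H\mathbf 1$. The letter $C$ denotes constants that depend only on $P$ and $k$. We fix $\eta\in(0,1/H]$ and put

$$J=\lceil C_1\ln(1/\eta)\rceil,$$

where $C_1=C_1(P,k)$ is large enough for the finitely many requirements below. We will use that $\gamma^{-t}\le2$ for $t\le H/2$.

For each $t\ge1$ and state $s$, fix an action $a(t,s)$ that attains the maximum in $x_t(s)=\Gamma(x_{t-1})(s)$. The *greedy chain* uses this action to move from the point $(t,s)$ to a point $(t-1,s')$. The same action is available at times $t\pm\ell$, so (3) gives

$$w_t^\ell(s)\ge\gamma P_{s,a(t,s)}\,w^\ell_{t-1},\qquad t>\ell.\tag{8}$$

We will show that, for a suitable lag, the greedy chain soon reaches a point where the second difference is almost zero.

An *end component* [6] is a nonempty set $M$ of state-action pairs whose transitions stay among the states of $M$ and form a strongly connected graph. Let $d_M$ be the period of this graph, and let $v^M$ be the optimal value of the MDP restricted to $M$. For $(s,a)\in M$, define the cost

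$$c(s,a)=v^M(s)-r(s,a)-\gamma P_{sa}v^M\ge0,$$

and let $\Delta_M$ be the largest cost. Every state of $M$ has an action of cost zero. On the states of $M$, put $e_t=\gamma^{-t}(x_t-v^M)$. Then $\|e_t\|\le2H$ for $t\le H/2$, and

$$e_t(s)\ge P_{sa}e_{t-1}-\gamma^{-t}c(s,a),\qquad(s,a)\in M,\tag{9}$$

with equality if $a=a(t,s)$.

A *lane* of $M$ is a sequence $(S_t)$ of its cyclic classes such that the pairs of $M$ lead from $S_t$ into $S_{t-1}$. Each point $(t,s)$ with $s$ a state of $M$ lies on exactly one lane. Choose $N$ and $q\in(0,1)$, common to all end components, such that uniformly random actions of $M$ lead from any state of $S_{t+N}$ to any given state of $S_t$ in $N$ steps with probability at least $q$. Choose an integer $D\ge2$ with $D(1-q)^{D-1}\le1/3$, and put $W=DN$.

For a given lane, we use the following terms.

- A time $t$ is *closed* if $W\le t\le H/2$ and, from some $(t,s)$ with $s\in S_t$, the greedy chain surely uses only pairs of $M$ for $W$ steps.
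- A time is *calm* if all integers within distance $2J$ of it are closed.

**Lemma 1.** Let $t$ be calm for a lane of $M$, and write $\mu_\tau=\min_{S_\tau}e_\tau$. Then, for $|\tau-t|\le J$ and $s\in S_\tau$,

$$|e_\tau(s)-\mu_t|\le C(1+|\tau-t|)(\Delta_M+\eta).$$

*Proof.* Write $\Delta=\Delta_M$, $o_\tau=\max_{S_\tau}e_\tau-\mu_\tau$ and $\delta_\tau=\mu_\tau-\mu_{\tau-N}$. Using actions of cost zero in (9) shows that $\mu_\tau$ is nondecreasing. Using uniformly random actions shows that

$$\mu_{\tau+N}\ge\mu_\tau+qo_\tau-2N\Delta,\qquad\tau+N\le H/2.\tag{10}$$

Let $\sigma$ be closed, and let $\sigma-W\le\tau\le\sigma-N$. The equality case of (9) gives $\mu_\sigma\le\mu_\tau+o_\tau$. With (10), this yields

$$\mu_\sigma-\mu_{\tau+N}\le(1-q)(\mu_\sigma-\mu_\tau)+2N\Delta.$$

Applying this inequality $D-1$ times, we get $\delta_\sigma\le(1-q)^{D-1}\sum_{i=0}^{D-1}\delta_{\sigma-iN}+2N\Delta/q$. By the choice of $D$,

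$$\delta_\sigma\le\tfrac12\max_{1\le i<D}\delta_{\sigma-iN}+3N\Delta/q.$$

If $|\sigma-t|\le J+N$, we can iterate this bound $\lfloor(J-N)/W\rfloor$ times. All the increments involved are at most $4H\le4/\eta$. For large $C_1$, it follows that $\delta_\sigma\le\eta+6N\Delta/q$.

Hence $|\mu_\tau-\mu_t|\le C|\tau-t|(\Delta+\eta)$ for $|\tau-t|\le J$. By (10), also $o_\tau\le C(\Delta+\eta)$. ∎

We call a point $(t,s)$ *flat* if it lies on a lane of some $M$ with $\Delta_M\le\eta$, and $t$ is calm for that lane.

**Lemma 2.** From any point with $t\le H/2$, the greedy chain reaches a flat point or time $0$ in at most $CJ$ steps in expectation.

*Proof.* For a set $E$ of pairs, run the chain until it is at a flat point, at time $0$, or at a point whose greedy pair is outside $E$. Let $h(E)$ be the largest expected number of steps, over starting points with $t\le H/2$. We prove $h(E)\le CJ$ by induction on $|E|$, starting from $h(\emptyset)=0$.

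Consider a part of this run between two stopping times. If a pair $\zeta$ is used at most $c$ times in expectation during this part, then the strong Markov property bounds its expected length by

$$c+(c+1)\,h(E\setminus\{\zeta\}).\tag{11}$$

Let $p$ be the smallest positive transition probability. Suppose that some $(s,a)\in E$ has a successor from which $s$ cannot be reached using $E$. Each use of this pair is its last with probability at least $p$, so (11) applies with $c=1/p$. If there is no such pair, then $E$ is a union of end components with disjoint state sets, and the run stays in one of them. It remains to treat a single end component $E=M$. The run then stays on one lane.

Let $Y$ count the steps made from times that are not closed. From each such time, the run ends within $W$ steps with probability at least $p^W$. Thus $\mathbb EY\le Wp^{-W}$.

A time of the run that is not calm lies within $2J$ of one of these $Y$ times, or within $2J$ of an end of the run. So at most $(4J+1)Y+4J$ steps are made from such times. The remaining steps form at most $Y+1$ stretches of consecutive calm times, because any two stretches are separated by a time that is not closed.

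If $\Delta_M\le\eta$, no step is made from a calm time, and we are done. Otherwise, let $\zeta$ be a pair of cost $\Delta_M$. Consider a stretch that starts at $(t,s)$, ends at $(\tau,s')$, and uses $\zeta$ exactly $U$ times. Since $\tau+1$ is calm, Lemma 1 gives

$$e_\tau(s')\le\mu_{\tau+1}+C\Delta_M\le\mu_t+C\Delta_M.$$

By the equality case of (9) and optional stopping,

$$\mu_t\le e_t(s)\le\mathbb E\,e_\tau(s')-\Delta_M\mathbb EU\le\mu_t+C\Delta_M-\Delta_M\mathbb EU.$$

Thus $\mathbb EU\le C$. By (11), each stretch has conditional expected length at most $CJ$. The expected number of stretches is at most $\mathbb EY+1$, which completes the induction. ∎

Flat points may come from overlapping end components with different periods. The next lemma shows that one lag of length at most $d(P)$ serves all of them.

**Lemma 3.** There is a positive integer $L\le d(P)$ such that $|w^L_t(s)|\le CH^3\eta$ at every flat point.

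*Proof.* Let $\mathcal F$ be the family of end components that have $\Delta_M\le\eta$ and a calm time on some lane. We may assume that $\mathcal F$ is nonempty, which implies $J\le H$. We first show that if $M,M'\in\mathcal F$ share a state $s$, then

$$|v^{M'}(s)-v^M(s)|\le CH^2\eta.\tag{12}$$

By symmetry, assume $\theta=v^{M'}(s)-v^M(s)\ge0$. Take a lane of $M$ with a calm time $t_0$, and choose $t\in(t_0-n,t_0]$ with $s\in S_t$. From $(t,s)$, play uniformly random actions of $M'$. Stop at the first return to $s$ after a positive multiple of $d_M$ steps, or after $J-n$ steps if this has not happened. Let $i$ be the number of steps and $X$ the final state.

The chain that records the state and the step count modulo $d_M$ has a stationary distribution of full support. All its states are therefore recurrent, and its return times have exponential tails. For large $C_1$, the required return fails with probability at most $\eta^2$.

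Put $e'_\tau=\gamma^{-\tau}(x_\tau-v^{M'})$. Inequality (9) for $M'$ gives $\mathbb E[e'_{t-i}(X)-e'_t(s)]\le2J\eta$. If the return occurs, Lemma 1 for $M$ gives

$$e'_{t-i}(s)-e'_t(s)=e_{t-i}(s)-e_t(s)+\gamma^{-t}(1-\gamma^i)\theta\ge\theta/H-CJ\eta.$$

Otherwise the difference is at least $-4H$. Hence $\theta\le CHJ\eta$, which proves (12).

Join two members of $\mathcal F$ when they share a state, and let $\bar M$ be the union of a connected cluster. It is an end component. For each of its states $s$, let $u(s)=v^M(s)$ for some member $M$ that contains $s$. By (12),

$$|u(s)-r(s,a)-\gamma P_{sa}u|\le CH^2\eta,\qquad(s,a)\in\bar M.$$

By contraction, $\|u-v^{\bar M}\|\le CH^3\eta$. Hence $\Delta_{\bar M}\le CH^3\eta$.

Let $L$ be the least common multiple of the periods $d_{\bar M}$. The unions have disjoint state sets, so there is a policy $\pi$ that uses pairs of each $\bar M$ on its states. Each $\bar M$ contains a recurrent class of $\pi$, whose period is a multiple of $d_{\bar M}$. Thus $L$ divides $d(\pi)$, and $L\le d(P)\le J$.

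A lane of $M\subseteq\bar M$ is contained in a lane of $\bar M$, and its calm times are calm for the larger lane. If $(t,s)$ is flat, the points $(t\pm L,s)$ also lie on this larger lane. With $e$ defined for $\bar M$, we have

$$w_t^L=\gamma^{t+L}(e_{t+L}-e_t)+\gamma^t(e_{t-L}-e_t).$$

The result now follows from Lemma 1 for $\bar M$. ∎

**Lemma 4.** There is a constant $C_2=C_2(P,k)$ such that, if $\min\{K,H\}\ge C_2\ln^2(1/\eta)$, the lag chosen by Algorithm 1 satisfies

$$w_t^\ell\ge-CH^3\eta\,\mathbf 1\qquad\text{for all }t\ge K-\ell.$$

*Proof.* Let $L$ be as in Lemma 3. With the constant of Lemma 2, put $t_1=L+\lceil2CJ\rceil\lceil\log_2(1/\eta)\rceil$. For large $C_2$, we have $t_1\le\min\{H/2,K-k\}$.

Start the greedy chain at $(t_1,s)$ and stop it at the first flat point or at time $L$. By Lemma 2 and Markov's inequality, each block of $\lceil2CJ\rceil$ steps meets a flat point with conditional probability at least $1/2$. So the chain misses all flat points with probability at most $\eta$. Since $\|w^L_t\|\le2H$, inequality (8) and Lemma 3 give $w^L_{t_1}\ge-CH^3\eta\mathbf 1$.

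By (8), this bound persists to time $K-L$. Since $L<k$, the choice in line 3 gives the same bound for $w^\ell_{K-\ell}$. By (8) again, it holds at all later times. ∎

### 4.3 Memory larger than the period

Let $0<\varepsilon\le1$, $Z=H/\varepsilon$ and $\eta=Z^{-A}$, where the constant $A\ge1$ will be fixed in the proof of Theorem 2. Assume that $\min\{K,H\}\ge C_0\ln^2Z$, with $C_0$ large in terms of $A$, $P$ and $k$. Then Lemma 4 applies and $J\le H$. We also assume $K\le T$, since otherwise line 2 already reaches accuracy $\varepsilon$.

We write $a\lesssim b$ if $a\le b+Z^C\eta\mathbf 1$ with an exponent $C$ that is *independent of $A$*. We write $a\approx b$ if both $a\lesssim b$ and $b\lesssim a$ hold. The numbers $H$, $J$, $T$ and $\gamma^{-5kT}$ are all at most $Z^C$. These relations may therefore be added or chained $O(T)$ times and multiplied by such numbers. They are also preserved by stochastic matrices and by powers of $\Gamma$.

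Let $\Phi=\Gamma^\ell$, and let $\mathcal P$ be the set of sequences of $\ell$ policies, so that $|\mathcal P|\le|\mathcal A|^{nk}$. Then $\Phi=\max_{\pi\in\mathcal P}\Phi_\pi$, where $\Phi_\pi$ is affine with linear part $\lambda Q_\pi$ and $Q_\pi$ is stochastic. Let $\Pi_\pi$ be the Cesàro limit of the powers of $Q_\pi$. The powers of $Q_\pi^{n!}$ converge geometrically, so for large $C_1$,

$$\Big\|\frac1{n!}\sum_{i=J-n!+1}^{J}Q_\pi^i-\Pi_\pi\Big\|\le\eta.\tag{13}$$

Define the sampled orbit and its normalized increments by

$$u_m=x_{K+(m-2)\ell},\qquad b_m=\lambda^{-m}(u_{m+1}-u_m).$$

We only use $b_m$ for $m\le3T$, where $\|b_m\|\le Z^C$. Since $b_m-b_{m-1}=\lambda^{-m}w^\ell_{K+(m-2)\ell}$, Lemma 4 gives

$$b_i\lesssim b_m,\qquad0\le i\le m\le3T.\tag{14}$$

Choose $\pi_m\in\mathcal P$ with $\Phi(u_m)=\Phi_{\pi_m}(u_m)$. Comparing $\Phi$ with $\Phi_{\pi_m}$ at $u_{m\pm1}$ gives

$$b_{m+1}\ge Q_{\pi_m}b_m,\qquad b_m\le Q_{\pi_m}b_{m-1}.\tag{15}$$

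**Lemma 5.** All but at most $J|\mathcal P|$ of the indices $1,\dots,3T$ are covered by at most $|\mathcal P|$ intervals, called *pieces*. For each piece $[m',m'']$, there is a $\pi\in\mathcal P$ such that

(i) $\Pi_\pi b_m\approx\Pi_\pi b_0$ for $0\le m\le m''$;

(ii) $b_m\approx\Pi_\pi b_0$ and $u_{m+1}\approx\Phi_\pi(u_m)$ for $m'\le m\le m''$.

*Proof.* Suppose that $\pi$ occurs more than $J$ times among $\pi_1,\dots,\pi_{3T}$. Let $m'$ be its $(J+1)$st occurrence and $m''$ its last. These intervals have the stated covering property. Write $Q=Q_\pi$ and $\Pi=\Pi_\pi$.

The vectors $G_m=u_{m+1}-\Phi_\pi(u_m)$ are nonnegative, vanish at $m'$ and $m''$, and satisfy

$$G_m-G_{m-1}=\lambda^m(b_m-Qb_{m-1}).\tag{16}$$

Since $\Pi Q=\Pi$, we get $\sum_{m=1}^{m''}\lambda^m\Pi(b_m-b_{m-1})=-\Pi G_0\le0$. By (14), each term is $\gtrsim0$. Hence each term is $\approx0$, which proves (i).

Applying (14) and the first inequality of (15) at the $i$ occurrences of $\pi$ that precede $m'$, we get $b_{m'}\gtrsim Q^ib_0$ for every $i\le J$. By (13), $b_{m'}\gtrsim\Pi b_0$.

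In the other direction, (14) and (15) give $b_{m''}\lesssim Qb_{m''}$. Hence $b_{m''}\lesssim Q^ib_{m''}$ for every $i\le J$. By (13) and (i), $b_{m''}\lesssim\Pi b_0$.

Now (14) gives $b_m\approx\Pi b_0$ throughout the piece. Since $Q\Pi=\Pi$, Eq. (16) then gives $G_m\approx0$ throughout the piece. ∎

An extrapolation may pass the end of a piece and leave the orbit. We next show that the following block of VI steps brings it back.

**Lemma 6.** Let $1\le m\le T$ and $0\le j\le T$. For $h\ge m$, define

$$z_h=u_m+(\lambda+\dots+\lambda^{h-m})(u_m-u_{m-1}).$$

Then $z_{m+j}\lesssim u_{m+j}$ and $\Phi^{K-1}(z_{m+j})\approx u_{m+j+K-1}$.

*Proof.* For $m\le h\le3T$, we have $z_h=u_m+\sum_{i=m}^{h-1}\lambda^ib_{m-1}$. By (14),

$$u_h-z_h=\sum_{i=m}^{h-1}\lambda^i(b_i-b_{m-1})\gtrsim0.\tag{17}$$

This gives the first assertion. Moreover, $Q_{\pi_m}b_{m-1}\ge b_m\gtrsim b_{m-1}$, so

$$\Phi(z_h)\ge\Phi_{\pi_m}(z_h)=u_m+\lambda^mb_m+\sum_{i=m+1}^{h}\lambda^iQ_{\pi_m}b_{m-1}\gtrsim z_{h+1}.$$

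For $h\ge m+j$, the gaps $\xi_h=u_h-\Phi^{h-m-j}(z_{m+j})$ therefore satisfy $0\lesssim\xi_h\lesssim u_h-z_h$.

For large $C_0$, we have $K\ge(2J+1)|\mathcal P|$. By Lemma 5, some piece contains an interval $[a,a+J]\subseteq[m+j,m+j+K-1]$. Let $Q$ and $\Pi$ be the matrices of this piece.

Eq. (17) and Lemma 5(i) give $\Pi\xi_a\lesssim0$. By (13), the average of the $n!$ vectors $Q^i\xi_a$ with $J-n!<i\le J$ is $\lesssim0$. Each of them is $\gtrsim0$, so $Q^J\xi_a\approx0$.

By Lemma 5(ii), $\xi_{h+1}\lesssim\lambda Q\xi_h$ for $a\le h<a+J$. Thus $\xi_{a+J}\approx0$. Since $\Phi$ is a contraction, the later gaps are no larger in norm. ∎

**Theorem 2.** Let $k>d(P)$. There is a constant $C_0$, depending only on $P$ and $k$, with the following property. Let $0<\varepsilon\le1$ and

$$\min\{K,H\}\ge C_0\ln^2(H/\varepsilon).$$

For all rewards in $[0,1]$ and every $v^{(0)}\ge0$ with $B(v^{(0)})\ge\varepsilon\mathbf 1$, Algorithm 1 generates a monotone run with memory $k$ such that

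(i) no step is rejected;

(ii) $\|v^*-v^{(t)}\|\le\varepsilon$ for all $t\ge C_0K$.

*Proof.* Property (i) was shown in Section 3.2. For (ii), let $t_i=K+iK\ell$, and let $j_i$ be the integer chosen at time $t_i$. Define

$$m_0=2,\qquad m_{i+1}=m_i+j_i+K,\qquad\theta_i=\|v^{(t_i-\ell)}-u_{m_i-1}\|.$$

Then $\theta_0=0$. The $\ell$ steps before time $t_i$ are VI steps, so $\|v^{(t_i)}-u_{m_i}\|\le\theta_i$.

Suppose that $m_i\le T$, and define $z$ as in Lemma 6 with $m=m_i$. Since $\beta\le H-1$, we have $\|\tilde v^{(t_i)}-z_{m_i+j_i}\|\le2H\theta_i$. Since $v^{(t_{i+1}-\ell)}=\Phi^{K-1}(\tilde v^{(t_i)})$, Lemma 6 gives

$$\theta_{i+1}\le2H\theta_i+Z^C\eta.$$

Put $R=2|\mathcal P|+1$, which is bounded in terms of $P$ and $k$. It follows that

$$\theta_i\le Z^C\eta\qquad\text{if }i\le R\text{ and }m_0,\dots,m_{i-1}\le T.\tag{18}$$

We claim that $m_i>T$ for some $i\le R$. Suppose not. Consider the shifted orbit $u'_m=\Gamma(u_m)$. By Lemma 4, it also satisfies (14), so Lemma 5 applies to it.

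Suppose that $i<R$ and that $m_i-1$ lies in a piece $[m',m'']$ of the shifted orbit. Put $j=\min\{m''-m_i+1,T\}$, and define $z'$ from $u'$ in the same way as $z$ from $u$. Eq. (17) and Lemma 5(ii) give $z'_{m_i+j}\approx u'_{m_i+j}$. For $\beta=\lambda+\dots+\lambda^j$, we use (18) and $B(u_m)=u'_m-u_m$ to obtain

$$\begin{aligned}
B(v^{(t_i)})+\beta\big(B(v^{(t_i)})-B(v^{(t_i-\ell)})\big)&\approx z'_{m_i+j}-z_{m_i+j}\\
&\gtrsim u'_{m_i+j}-u_{m_i+j}\ \ge\ \gamma^{5kT}\varepsilon\mathbf 1.
\end{aligned}$$

The last inequality holds because $B(x_t)\ge\gamma^t\varepsilon\mathbf 1$. We have $\gamma^{5kT}\varepsilon\ge Z^{-C}$, while the error terms are at most $Z^{C-A}$. We now fix $A$ so large that the left side is nonnegative and the bound in (18) is at most $\varepsilon/2$.

Then $j$ passes the test (4), so $j_i\ge j$. Since $m_{i+1}\le T$, this implies $m_{i+1}-1>m''$. Thus each piece contains at most one of the $R+1$ indices $m_0-1,\dots,m_R-1$.

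The uncovered indices form at most $|\mathcal P|+1$ intervals. Each has fewer than $K$ elements, so it also contains at most one of these indices. This gives $R+1\le2|\mathcal P|+1$, a contradiction.

For the first $i$ with $m_i>T$, we therefore have $t_i\le(1+Rk)K\le C_0K$ and

$$\|v^*-v^{(t_i)}\|\le\gamma^TH+\theta_i\le\varepsilon.$$

The error does not increase afterwards. ∎

The condition on $v^{(0)}$ is easy to meet. Replacing $r$ by $(1+r)/2$ does not change the optimal policies, and then $v^{(0)}=0$ is admissible for all $\varepsilon\le1/2$.

**Corollary 1.** Fix $P$ and $k$, and let $\varepsilon=H^{-2}$. Consider the least number of iterations in which a monotone run with memory $k$ reaches error $\varepsilon$. Let $N_k(P,\gamma)$ be its maximum over rewards in $[0,1]$ and initial values $v^{(0)}\ge0$ with $B(v^{(0)})\ge\varepsilon\mathbf 1$. As $\gamma\to1$,

$$N_k(P,\gamma)=\begin{cases}\Theta(H\log H),&k\le d(P),\\ O(\log^2H),&k>d(P).\end{cases}$$

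The smallest memory for which the second case holds for all kernels with $n$ states is $g(n)+1$.

*Proof.* For $k\le d(P)$ and $H\ge2n$, the instance of Theorem 1 is admissible and needs at least $(H-1)\ln\frac{H^2}{2n}-2k$ iterations. The matching upper bound follows from (2). For $k>d(P)$, apply Theorem 2 with $K=\lceil9C_0\ln^2H\rceil$. The last statement follows from Section 2.2. ∎

## 5 Examples

If all recurrent classes of all policies are aperiodic, then $d(P)=1$ and memory $2$ suffices, however many classes there are. This case includes the dense random MDPs used in [3]. At the other extreme, a permutation of maximal order needs memory $31$ for $n=10$, memory $421$ for $n=20$, and memory $232{,}792{,}561$ for $n=100$.

For these permutations, the large threshold is caused by the two safeguards together. If either one is removed, memory $n+1$ gives the exact solution.

- **Without the extrapolation constraint.** Let $\chi$ be the characteristic polynomial of $\gamma P$, and mix $x_0,\dots,x_n$ with the coefficients of $\chi/\chi(1)$. By the Cayley–Hamilton theorem, the result is $v^*$, which passes the rejection test.
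- **Without the rejection step.** For a cycle of length $d$, perform $d$ steps of VI and then extrapolate with lag $d$ and $\beta=\gamma^d/(1-\gamma^d)$. The error on this cycle becomes zero, and cycles treated earlier stay solved. All cycles are solved within $2n$ iterations.

With both safeguards, a long step that suits one cycle makes the residual negative on another. A long step is accepted only if its lag suits all cycles at once.

## 6 Related work

The scheme (1) and the bound (2) are due to Li [3]. Geist and Scherrer [7] also applied Anderson mixing to VI, and Zhang et al. [8] proved global convergence of a safeguarded type-I method. These works give no global bound that improves on the horizon dependence of VI. Quartz et al. [9] showed that Anderson acceleration without safeguards can diverge on contractions.

The closest result on memory is that of Lerman and Zhang [4]. They determine when unconstrained least-squares mixing beats the contraction factor of an affine map, and they give a local extension to differentiable maps. For an irreducible chain of period $\nu\ge2$, their threshold is $k=\lfloor\nu/2\rfloor+2$ in our notation. Our threshold concerns the safeguarded scheme and holds globally for the nonsmooth control problem. Its lower bound covers every rule for the weights, and its upper bound is polylogarithmic in $H$.

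Goyal and Grand-Clément [10] and Lee and Ryu [11] proved lower bounds for broader classes of first-order methods, using more states than iterations. Theorem 1 is restricted to monotone runs, but it holds at all iterations on a fixed kernel.

Several of our tools have earlier sources. Lower-bound extrapolations for Markov reward chains were studied by Porteus and Totten [12]. Shlakhter et al. [13] extend a VI step to the boundary of the set $\{v\mid\Gamma(v)\le v\}$, which is close to our ratio test with lag one; their rate guarantee is $\gamma$. Alternating short steps with a long extrapolation is the idea of projective integration [14].

For undiscounted VI, Schweitzer and Federgruen [15, 16] established asymptotic periodicity and geometric convergence. Akian and Gaubert [17] showed that the periods of convex monotone homogeneous maps are orders of permutations, which suggests a role for Landau's function. These results describe the limit of a fixed operator. Our proof needs the finite-time estimates of Lemmas 4 and 5, which are uniform in the rewards, the initial value and the discount factor.

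Outside the class (1), polynomially many evaluations in $n$ and $\log(H/\varepsilon)$ suffice for any contraction in the maximum norm [18]. Theorem 2 describes what monotone Anderson mixing can achieve and does not improve the complexity of solving MDPs by unrestricted methods.

## 7 Conclusion

We have shown that A2VI with the extrapolation constraint and the rejection step can remove the linear dependence on the horizon exactly when its memory exceeds the period of every policy. In the worst case, this requires memory $g(n)+1$. Above the threshold, a ratio test achieves $O(\log^2H)$ iterations, while the original weights may still be rejected at every step. The constant in Theorem 2 is very large and depends on the transition probabilities. Whether memory $g(n)+1$ permits a polylogarithmic bound that depends only on $n$ remains open.
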